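# Which Credit Assignment Methods Have Learning Equilibria? A Classification for non-Markov Automata Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Pendrith and McGarity (1997) showed that undiscounted Monte Carlo credit assignment keeps optimal policies in equilibrium when the Markov property fails, while discounting and temporal differences do not. We ask which methods have deterministic equilibria at all, allowing an arbitrary continuous critic and an arbitrary continuous score for actions. Apart from methods that ignore the future, such an equilibrium is guaranteed in every ordered non-Markov process exactly when the score is, up to scale and baseline, an undiscounted sum of one-step payments that form a proper scoring rule for the critic. No optimality criterion is assumed. Among value-based update rules, linear or not, only undiscounted Monte Carlo qualifies. Each of the others can simulate every bipartite two-action polymatrix game, and its approximate stochastic equilibria are PPAD-hard to find. For continuing tasks, we show that no transient-sensitive criterion, including Blackwell optimality, guarantees a deterministic equilibrium.

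## Introduction

Reinforcement learning (RL) with a lookup table is well understood in Markov environments. It is also often applied *directly* to other environments, with each observation treated as a state (Singh, Jaakkola, & Jordan 1994). A table entry then pools histories that have different futures.

Pendrith and McGarity (1997) studied direct RL as a game with one player per observation. They concluded that optimal policies remain stable only under undiscounted actual returns. Their evidence for "only" was a counterexample for each of several standard methods.

Later negative results also concern particular methods. Greedy value-based methods can lack fixed points (de Farias & Van Roy 2000; Perkins & Pendrith 2002). The usual discounted policy gradient update need not be a gradient (Nota & Thomas 2020), and Q-learning with pooled values can cycle (Satpathy 2026). Guarantees of optimality restrict the environment (Eberhard, Vernade, & Muehlebach 2026). None of this rules out a better method, perhaps with a nonlinear target or a richer critic, that looks ahead through its own estimates and is stable everywhere.

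In this paper we classify the stable methods in a class that allows these possibilities. We find that a stable method must add up the entire remaining trajectory without discounting. Later table entries may affect its choices only through payments for forecasting the *immediate* outcome (Theorem 1). For value-based rules this yields a dichotomy between Monte Carlo and the simulation of games (Theorems 2 and 3). We also settle the question about transient-sensitive criteria with which Pendrith and McGarity end their analysis (Theorem 4).

The closest results in form concern cost sharing, where the rules that guarantee pure equilibria have been classified (Chen, Roughgarden, & Valiant 2010; Gopalakrishnan, Marden, & Wierman 2014). Additive rewards have also been derived from rationality axioms (Koopmans 1960; Pitis 2019; Bowling et al. 2023). Those axioms permit discounting. Here additivity and the absence of discounting both follow from the existence of equilibria.

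## Learning Automata Games

In the automata view of RL (Witten 1977; Wheeler & Narendra 1986), the player at an observation judges its actions by what follows them. Players at different positions see different parts of one trajectory, and so they can disagree.

Suppose a process starts at $s$ and, with equal probability, reaches $t$ in one step or in two. Both observations offer actions 0 and 1. The only reward comes on leaving $t$ and is given in Table 1.

| Actions at $s$ and $t$ | Short route | Long route |
|---|---|---|
| equal | 4 | −6 |
| different | 0 | 0 |

Table 1: A reward schedule that makes two discounting players opponents.

With Monte Carlo returns and discount factor $\gamma=1/2$, equal actions are worth $1/4$ to $s$ and $-1$ to $t$. The game is matching pennies, and no deterministic policy is stable. We will show that nearly every method can be drawn into a conflict of this kind.

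## Learning Equilibria

### Processes and Records

An *outcome* $o$ is a reward together with a flag marking it as *continuing* or *terminal*. A *process* is a finite tree of chance and decision nodes. Each decision node carries an observation, which determines the available actions. Each action is followed by a possibly random outcome and, if that outcome is continuing, by another decision. A policy $\pi$ assigns an action distribution to each observation.

A process is *ordered* if its observations can be numbered so that they strictly increase along every path. In an ordered process, any expected utility is affine in each $\pi(\cdot|s)$, so it has a deterministic maximiser.

Our counterexamples are easily made into hPOMDPs in the sense of Pendrith and McGarity. Draw all chance moves at the start and announce them through a one-action observation. The history then determines the state, and no later player's data change.

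A *table* assigns to each observation an *entry* $v(s)$ in a metric space $M$. Entries may be numbers, vectors or distributions. The *record* following a decision is

$$w=(o_0,v_1,o_1,\ldots,v_k,o_k),\qquad k\ge 0,$$

which lists the outcomes up to termination and the entries of the observations met on the way. A *law* is a finitely supported distribution on records.

Fix $\pi$ and $v$, and let $s$ be visited with positive probability. Choose a node carrying $s$ in proportion to its probability, take action $a$ there, and follow $\pi$ afterwards. Write $P_{s,a}$ for the law of the record, and put $P_s=\sum_a\pi(a|s)P_{s,a}$. This is every-visit averaging, which equals first-visit averaging in ordered processes.

### Critics and Scores

A *method* consists of a *critic* $\Psi$, which maps laws to entries, and a real-valued *score* $A(v_0,w)$. A table is *consistent* with $\pi$ if $v(s)=\Psi(P_s)$ at every visited $s$. In an ordered process a consistent table exists by backward induction, and it is unique if every observation is visited.

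A policy is a *learning equilibrium* if, for some consistent table, each action it uses at a visited $s$ maximises

$$E_{w\sim P_{s,a}}A(v(s),w).$$

We call a method *stable* if every ordered process has a deterministic learning equilibrium. We make three standing assumptions.

**(A1) Continuity.** With outcomes fixed, $A$ is continuous in the entries, and $\Psi(\sum_{i=1}^m\mu_i\delta_{w_i})$ is jointly continuous in the probability vector $\mu$ and the entries of the $w_i$.

**(A2) No unused entries.** Let $M_0=\emptyset$, and let $M_{k+1}$ consist of the values of $\Psi$ on laws whose entries all lie in $M_k$. Then $M=\bigcup_kM_k$. This can always be arranged by shrinking $M$.

**(A3) Responsiveness.** For no $v_0\in M$ is $A(v_0,\cdot)$ constant.

By (A1) and (A2), any two entries are joined by a path $\Psi((1-\tau)P+\tau P')$, so $M$ is connected.

A method is *myopic* if $A(v_0,w)$ depends only on $v_0$ and $o_0$. Such a method assigns no credit across time, and we exclude it from the classification.

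The definition does have limits. All players use the same method, and they consult neither the past, nor a clock, nor action probabilities. It does not require linearity, or even correctness in Markov environments.

### Value-Based Rules

A *value-based rule* is an update

$$Q(s,a)\leftarrow Q(s,a)+\alpha\,\Delta(Q(s,a),w),$$

where the entries in $w$ are the numbers $\max_bQ(s',b)$. We require $\Delta(q,w)$ to be continuous in $q$ and the entries, and, for each $w$, to be strictly decreasing in $q$ with a zero. Examples include Q-learning, $n$-step and $\lambda$-returns, any discount schedule, exponential utility, and asymmetric weighting of errors (Mihatsch & Neuneier 2002).

Let $\Psi(P)$ be the root of $E_P\Delta(\cdot,w)$, and let $A=\Delta$. The expected update vanishes when $Q(s,a)=\Psi(P_{s,a})$. Since $E_{P_{s,a}}\Delta(v(s),w)$ has the sign of $Q(s,a)-v(s)$, the learning equilibria are exactly the policies that are greedy for their own Q-values.

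The root varies continuously, so (A1) holds, and after shrinking $M$ is an interval. We assume it is not a single point. Then (A3) holds too: a constant $\Delta(v_0,\cdot)$ would be zero, making $v_0$ the root for every law.

## A Framework for Building Games

### Pinning the Table

The difficulty in building counterexamples is that the critic, and not the designer, chooses the entries. Our first lemma removes it.

A *scheme* is a finite list of positively weighted ordered processes, called *branches*, which share observations and respect a common order. It is run by choosing a branch in proportion to its weight. Each observation is either *labelled* with an element of $M$ or *free*. Free observations have one action and must be visited under every policy. Labelled observations have one action or two. Those with two are the *players*, and $p_s$ is the probability that player $s$ takes action 1.

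The *ideal table* of a policy gives each labelled observation its label, and each free observation the entry $\Psi(P_s)$.

Let $m_s$ be the total weight reaching $s$. The *advantage* $D_s$ of a player is $m_s$ times the expected score of action 1 minus that of action 0. For a given table, it is a sum of contributions from the branches.

To *play out* a record means to emit its outcomes in turn, passing through new one-action observations labelled with its entries.

**Lemma 1** *For any scheme and $\delta>0$, branches can be added, with no new players, so that the following holds for every policy. Every observation is visited, and each advantage under the consistent table is within $\delta$ of the original scheme's advantage under the ideal table.*

**Proof** Let the rank of $z\in M$ be the least $k$ with $z\in M_k$. Fix a law $P^z$ with $\Psi(P^z)=z$ whose entries have lower rank. A *pin* for an observation labelled $z$ is a branch that starts there, ignores the action, and plays out a record drawn from $P^z$.

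Give every labelled observation a pin of weight $N\ge1$. Give every observation created by those pins a pin of weight $N^2$, and so on. Ranks decrease, so this stops. Placing new observations after existing ones keeps the process ordered. Pins contribute zero to every advantage.

At a labelled observation, the share of $m_s$ due to its own pin tends to 1 as $N\to\infty$. The probabilities of its finitely many continuations extend continuously in $(1/N,\pi)$ to $1/N=0$. No pin passes through a free observation, so there these probabilities are independent of $N$ and continuous in $\pi$.

By (A1) and backward induction, every consistent entry extends continuously to $1/N=0$, where it equals the ideal entry. The same follows for the advantages. The parameter set is compact, so convergence is uniform in $\pi$. □

We can add any constant to a player's ideal advantage without affecting the other players. By (A3), two records have different scores at its label. Add a suitably weighted branch that starts at the player and plays out one record under each action.

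### Universal Methods

A *linear game* has two classes of players. Player $i$ takes action 1 with probability $x_i$, and its gain from action 1 over action 0 is

$$L_i(x)=b_i+\sum_jb_{ij}x_j,$$

where $j$ ranges over the other class. These are the bipartite two-action polymatrix games.

A method is *universal* if there is a continuous $\chi:[0,1]\to[0,1]$, fixing 0 and 1, with the following property. For every linear game and $\delta>0$, some scheme with the same players satisfies, under its consistent tables,

$$|D_i(p)-L_i(\chi(p))|\le\delta\quad\text{for all }i\text{ and }p. \tag{1}$$

Here $\chi$ acts on each coordinate. It therefore maps every learning equilibrium to a $\delta$-Nash equilibrium of the game.

A universal method is unstable. Take $L_1=2x_2-1$, $L_2=1-2x_1$ and $\delta=1/2$. If either player is deterministic, the other has a strict best reply, to which the first is not replying best. So both players randomise in every learning equilibrium.

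## Analysis of Credit Assignment Methods

We begin with three lemmas, each of which rules out a kind of dependence on the future.

**Lemma 2** *A method is universal unless there are a continuous $\kappa:M\to(0,\infty)$, a function $f$ and $\theta\in\{0,1\}$ such that $\tilde A(u,w)=A(u,w)/\kappa(u)$ satisfies*

$$\tilde A(u,(o,z,w))=f(u,o,z)+\theta\,\tilde A(z,w) \tag{2}$$

*for all entries $u,z$, continuing outcomes $o$ and records $w$.*

**Proof** A *prefix* $\xi$ is an alternating list of continuing outcomes and entries that begins and ends with an outcome. For fixed $u,z$, consider the vectors

$$(\alpha,\beta)=\big(A(u,(\xi,z,w))-A(u,(\xi,z,w')),\;A(z,w)-A(z,w')\big)$$

as $\xi,w,w'$ vary.

Suppose that for some $u,z$ they span the plane. Given a linear game, label one class $u$ and the other $z$. For $i$ in the first class and $j$ in the second, form a branch that starts at $i$, plays out $\xi$ and arrives at $j$. It then plays out $w$ if both chose action 1, and $w'$ otherwise.

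Per unit weight, this adds $\alpha p_j$ to $D_i$ and $\beta p_i$ to $D_j$ under the ideal table. Exchanging $w$ and $w'$ reverses both signs. Two such branches therefore produce any pair $(b_{ij},b_{ji})$. The first class always precedes the second, so the branches have a common order. Adding the constants $b_i$ and applying Lemma 1 gives (1), with $\chi$ the identity.

Otherwise, for each $u,z$ the vectors lie on a line through the origin. By (A3) some $\beta$ is nonzero, so there is a number $c(u,z)$ with

$$A(u,(\xi,z,w))-A(u,(\xi,z,w'))=c(u,z)\,[A(z,w)-A(z,w')] \tag{3}$$

for all $\xi,w,w'$. Apply (3) to a prefix $(\xi,y,\xi')$, first in one step and then in two. This gives

$$c(u,z)=c(u,y)\,c(y,z).$$

If $c$ vanishes at one pair, it therefore vanishes everywhere, and (2) holds with $\theta=0$ and $\kappa=1$.

If $c$ never vanishes, fix $z_*$ and put $\kappa(u)=c(u,z_*)$. This function is continuous by (3), is never zero, and equals 1 at $z_*$. Since $M$ is connected, it is positive. Now $c(u,z)=\kappa(u)/\kappa(z)$, and (3) with $\xi=(o)$ gives (2) with $\theta=1$. □

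Call a method *additive* if (2) holds with $\theta=1$. Discounting has disappeared because one factor $c(u,z)$ must serve for routes of every length.

For an entry $u$ and a continuing outcome $o$, write

$$H(z,P)=E_{w\sim P}\,A(u,(o,z,w)).$$

This is the score a player expects when the next observation has entry $z$ and the record from there has law $P$. A *relay* is a choice of $u$, $o$, laws $P_0,P_1$ and a record $w_0$ such that

(i) $H(z,P_1)-H(z,P_0)$ does not depend on $z$;

(ii) $H(\Psi(P_1),\delta_{w_0})\ne H(\Psi(P_0),\delta_{w_0})$.

A relay lets one player move an entry that matters to others without changing its own preferences.

**Lemma 3** *A method with a relay is universal. Hence every method that is neither myopic nor additive is universal.*

**Proof** Put $P_\tau=(1-\tau)P_0+\tau P_1$ and $B(\tau)=H(\Psi(P_\tau),\delta_{w_0})$. Replace $P_0$ and $P_1$ by mixtures at which $B$ is least and greatest. This preserves (i) and (ii), and now

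$$\chi(\tau)=\frac{B(\tau)-B(0)}{B(1)-B(0)}$$

takes values in $[0,1]$.

Label all players $u$. For each player $j$, place a free observation $d_j$ after all the players. Add a branch of weight $K$ that starts at $j$, emits $o$, visits $d_j$, and plays out a record drawn from $P_a$, where $a$ was the action of $j$. By (i), it adds only a constant to the ideal $D_j$.

For each $b_{ij}\ne0$, add a branch of weight $|b_{ij}|/(B(1)-B(0))$ starting at $i$. Under one action it emits $o$, visits $d_j$ and plays out $w_0$. Under the other it emits a fixed terminal outcome. The action leading to $d_j$ is 1 if $b_{ij}>0$ and 0 otherwise.

As $K\to\infty$, the ideal entry of $d_j$ tends uniformly to $\Psi(P_{p_j})$. The branch for $(i,j)$ thus contributes $b_{ij}\chi(p_j)$ to $D_i$, up to a constant and a vanishing error. Fix a large $K$, adjust the constants, and apply Lemma 1 to obtain (1).

For the last claim, Lemma 2 leaves only the case $\theta=0$. Then (i) always holds. If the method is not myopic, some $f(u,o,\cdot)$ is nonconstant, and (A2) supplies laws satisfying (ii). □

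**Lemma 4** *If a method is stable, then for all $u$, $o$ and $P$, the entry $\Psi(P)$ maximises $H(\cdot,P)$ over $M$.*

**Proof** Suppose $z=\Psi(P)$ and $z'=\Psi(P')$ satisfy $H(z',P)>H(z,P)$. Take one player labelled $u$, followed by a free observation $d$.

In a branch of weight 1, action 1 emits $o$, visits $d$ and plays out a record drawn from $P$. In a branch of weight $\eta>0$, action 0 does the same with $P'$. In each branch the other action emits a fixed terminal outcome. The ideal advantage is

$$D(p)=H(v(d),P)-\eta H(v(d),P')+\text{constant}.$$

We have $v(d)=z$ at $p=1$ and $v(d)=z'$ at $p=0$. So $D(0)>D(1)$ for small $\eta$. Adjust the constant to make $D(0)>0>D(1)$, and apply Lemma 1. Whichever action the player adopts, it strictly prefers the other. □

We can now give the classification. By *policy iteration* we mean the following procedure on deterministic policies: compute a consistent table, switch one visited observation to an action with strictly higher expected score, and repeat.

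**Theorem 1** *For a method that is not myopic, the following are equivalent.*

*(a) The method is stable.*

*(b) Policy iteration always terminates in ordered processes.*

*(c) There are functions $\kappa>0$, $h$ and $G$ such that*

$$A(v_0,w)=\kappa(v_0)\Big[\sum_{t=0}^{k}G(v_t,o_t)-h(v_0)\Big] \tag{4}$$

*and, for every law $P$,*

$$\Psi(P)\in\arg\max_{z\in M}E_P\,G(z,o_0). \tag{5}$$

*When these hold, in any process, ordered or not, a policy that maximises*

$$J(\pi)=\max_v\,E_\pi\sum_tG(v(s_t),o_t)$$

*is a learning equilibrium with each of its consistent tables.*

**Proof** Clearly (b) implies (a).

Assume (a). By Lemma 3 the method is additive. By Lemma 4, $\Psi(P)$ maximises

$$z\mapsto f(u,o,z)+E_P\tilde A(z,w). \tag{6}$$

We use this to separate the variables of $f$. Take any two entries $z_0=\Psi(P_0)$ and $z_1=\Psi(P_1)$. Let $P_\tau=(1-\tau)P_0+\tau P_1$ and $z_\tau=\Psi(P_\tau)$, and let $W(\tau)$ be the maximum of (6) for $P_\tau$. Using $z_\tau$ as a candidate at another point $\sigma$ gives

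$$W(\sigma)\ge W(\tau)+(\sigma-\tau)m(\tau),\qquad m(\tau)=E_{P_1}\tilde A(z_\tau,w)-E_{P_0}\tilde A(z_\tau,w).$$

Since $m$ is continuous, this inequality and the one with $\sigma,\tau$ exchanged show that $W'=m$. Hence

$$f(u,o,z_1)-f(u,o,z_0)=\int_0^1m(\tau)\,d\tau-E_{P_1}\tilde A(z_1,w)+E_{P_0}\tilde A(z_0,w).$$

The right side does not involve $u$ or $o$. We can therefore write $f(u,o,z)=f_0(u,o)+h(z)$.

Define $G(u,o)=h(u)+f_0(u,o)$ for continuing $o$, and $G(u,o)=h(u)+\tilde A(u,(o))$ for terminal $o$. Equation (2) becomes

$$\tilde A(u,(o,z,w))+h(u)=G(u,o)+\big[\tilde A(z,w)+h(z)\big],$$

and induction on the length of the record gives (4). The function (6) now equals $E_PG(z,o_0)$ plus terms free of $z$. This gives (5), so (a) implies (c).

Assume (c). Let $n_s$ be the expected number of visits to $s$, and put

$$J(\pi,v)=E_\pi\sum_tG(v(s_t),o_t)=\sum_sn_s\,E_{P_s}G(v(s),o_0).$$

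The distribution of $o_0$ under $P_s$ does not depend on the table. So (5) gives $J(\pi,v)=J(\pi)$ whenever $v$ is consistent with $\pi$.

Hold such a $v$ fixed, and move $\pi(\cdot|s)$ linearly towards action $a$. Differentiating the probability of each path shows that $J(\cdot,v)$ changes at rate

$$n_s\big(E_{P_{s,a}}R-E_{P_s}R\big),\qquad R=\sum_{t=0}^kG(v_t,o_t),\quad v_0=v(s). \tag{7}$$

By (4), the score ranks the actions at $s$ exactly as $E_{P_{s,a}}R$ does.

If $\pi$ maximises $J$, then $J(\pi',v)\le J(\pi')\le J(\pi,v)$ for every $\pi'$. So (7) is never positive, and $\pi$ is a learning equilibrium. This proves the last assertion.

In an ordered process, $J(\cdot,v)$ is affine in $\pi(\cdot|s)$. By (7), a step of policy iteration from $\pi$ to $\pi'$ then gives $J(\pi')\ge J(\pi',v)>J(\pi,v)=J(\pi)$. No policy can recur, which proves (b). □

Condition (5) says that $G$ is a *proper scoring rule*: the critic's entry is a best forecast of the immediate outcome when forecasts are paid by $G$. The envelope step in the proof is standard in that theory (Savage 1971; Gneiting & Raftery 2007). The sufficiency argument extends that of Pendrith and McGarity. Its every-visit form goes back to Jaakkola, Singh, and Jordan (1995) and Piccione and Rubinstein (1997).

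Three examples show where the boundary lies.

- **Temporal differences.** Under (4), the effect of changing the final reward cannot depend on $k$. For the $\lambda$-return, that effect is multiplied by $(\gamma\lambda)^k$. For $\gamma>0$, stability therefore forces $\gamma=\lambda=1$, whichever critic supplies the entries.
- **One-step risk and curiosity.** Let the entry be the mean immediate reward, and take $G(z,r)=r-\beta(r-z)^2$. For $\beta>0$ this is a stable method whose choices depend on its table. Zhang, Liu, and Whiteson (2021) treat per-step variance by a similar maximisation. For $\beta<0$, which rewards prediction error, the method is unstable by Lemma 4.
- **Risk of the whole return.** Let the entry $v_0$ be the mean of the total reward $Y$, and take $A=Y-\beta(Y-v_0)^2$ with $\beta\ne0$. The left side of (3) depends on the rewards in $\xi$. So this method is universal, although it uses undiscounted actual returns.

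Theorem 1 assumed no objective. The next result shows that no choice of expected utility rescues an unstable method, even with stochastic policies.

**Corollary 1** *Suppose a method is not myopic and fails (c). For every nonconstant utility $U$ on outcome sequences, some ordered process has no learning equilibrium that maximises $E_\pi U$.*

**Proof** The proof of Theorem 1 yields either the matching pennies process or the process of Lemma 4. Each has at most two players, and strict inequalities force all of them to randomise in equilibrium. Since $E_\pi U$ is affine in each $p_s$, it has an interior maximum only if it is constant.

If it is constant, add a branch in which one player's action selects between two outcome sequences of different utility. Route these through new one-action observations, and give each of those a branch that starts there and completes the same sequence. Now $E_\pi U$ is nonconstant. If the new weights are small, continuity preserves the strict inequalities. □

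Ranking actions by a smooth nonlinear statistic does not help either. Say that a function $\Phi$ of laws has *derivative* $A$ if, along every segment $P_\tau$,

$$\frac{d}{d\tau}\Phi(P_\tau)=E_{P_1}A(\Psi(P_\tau),w)-E_{P_0}A(\Psi(P_\tau),w).$$

For instance, the third score above is the derivative of $EY-\beta\operatorname{Var}Y$.

**Corollary 2** *Suppose a method is not myopic and fails (c), and $\Phi$ has derivative $A$. Then some ordered process has no deterministic policy that is greedy for $\Phi(P_{s,a})$ under its consistent table.*

**Proof** The quantity $m_s[\Phi(P_{s,1})-\Phi(P_{s,0})]$ is the average over $\tau$ of $D_s$, with the player's own entry replaced by $\Psi((1-\tau)P_{s,0}+\tau P_{s,1})$. In Lemma 1 the pin dominates both laws, so these entries also tend uniformly to the label. The same counterexamples therefore apply. □

For value-based rules the forecasting payments disappear, and only two possibilities remain.

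**Theorem 2** *A value-based rule that is not myopic satisfies exactly one of the following.*

*(a) It is undiscounted Monte Carlo up to relabelling: on $M$,*

$$\Delta(q,w)=\kappa(q)\Big[\sum_{t=0}^kg(o_t)-\psi(q)\Big]$$

*for some $g$, some $\kappa>0$ and some strictly increasing $\psi$.*

*(b) It is universal.*

**Proof** The cases are exclusive, since a rule of type (a) is stable by Theorem 1. By Lemma 3 we may assume the rule is additive.

Suppose first that $z\mapsto A(u,(o,z,w_0))$ is nonconstant for some $u,o,w_0$. Then it fails to be locally constant at some interior point $z_0$ of $M$. There are laws with roots on both sides of $z_0$, so $\Delta(z_0,\cdot)$ takes both signs.

Choose $y,w,w'$ with $\tilde A(y,w)\ne\tilde A(y,w')$. By mixing in a record of suitable sign, form a law $P_0$ with root $z_0$ that gives positive probability to both $(o,y,w)$ and $(o,y,w')$. By (2), moving probability $\tau$ from the second of these records to the first changes $E\tilde A(z,\cdot)$ by

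$$\tau\,[\tilde A(y,w)-\tilde A(y,w')]$$

for every $z$. As $\tau$ ranges over a small interval around zero, the root therefore covers a neighbourhood of $z_0$. Some such law $P_1$ satisfies condition (ii) for a relay. Condition (i) follows from (2), because the displayed change is independent of $z$. So the rule is universal.

Suppose instead that $f(u,o,z)+\tilde A(z,w)$ never depends on $z$. Fix $z_*$ and put $U(w)=\tilde A(z_*,w)$. Then $\tilde A(z,w)=U(w)-\psi(z)$ for some function $\psi$, and

$$U(o,z,w)=U(o,z_*,w)=f(z_*,o,z_*)+U(w).$$

Thus $U$ is a sum of terms $g(o_t)$. Finally, if $q<q'=\Psi(P)$, then $E_P\Delta(q,w)>0$, so $\psi(q)<E_PU=\psi(q')$. □

Continuous stochastic action selection restores fixed points for Q-learning and Sarsa (Perkins & Pendrith 2002). It is natural to ask whether stochastic equilibria offer a practical way around Theorem 2. Call a policy an *$\varepsilon$-equilibrium* if, under its consistent table, every action it uses has expected score within $\varepsilon$ of the best.

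**Theorem 3** *Fix a method that is not myopic, and that is either non-additive or a value-based rule of type (b). For some constant $\varepsilon>0$, finding an $\varepsilon$-equilibrium of an ordered process with $n$ observations is PPAD-hard. This holds with bounded horizon, a fixed finite set of rewards, and every observation visited with probability $\Omega(1/n)$ under every policy.*

**Proof** We reduce from Pure-Circuit. Its variables take values in $\{0,1,\bot\}$, and each is the output of exactly one gate. A solution must satisfy the following conditions.

- NOT: an input in $\{0,1\}$ forces the opposite output.
- NOR: an input 1 forces output 0, and two inputs 0 force output 1.
- PURIFY: at least one of the two outputs is in $\{0,1\}$, and an input in $\{0,1\}$ is copied to both.

Finding a solution is PPAD-complete even if the graph joining inputs to outputs is bipartite with degree at most three (Deligkas et al. 2022, Corollary 2.3).

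Make each variable a player. With inputs $x,x'$, give a NOT output $L=1-2x$ and a NOR output $L=1-2x-2x'$. Give the two PURIFY outputs $L=4x-1$ and $L=4x-3$. Apply the construction of Lemma 2 or Lemma 3 with $\delta=1/4$.

The constants can be chosen independently of the circuit. Each observation lies on boundedly many branches of bounded size, and chains of dependence between entries have bounded length. Each advantage is thus determined by one of finitely many local configurations, so one choice of $K$ and $N$ serves for all.

By continuity, the finitely many weights and probabilities in use can be replaced by rationals while keeping (1) with $\delta=1/2$. The process has linear size and the stated properties, and every $m_i$ is at most a constant $C$.

Take $\varepsilon=1/(4C)$. In an $\varepsilon$-equilibrium, $L_i(\chi(p))\ge1$ forces $p_i=1$, and $L_i(\chi(p))\le-1$ forces $p_i=0$. Read $p_i\in\{0,1\}$ as that value, and anything else as $\bot$. Since $\chi$ maps into $[0,1]$ and fixes its endpoints, every forced output is correct. For every $x$, either $4x-1\ge1$ or $4x-3\le-1$, which gives the remaining PURIFY condition. □

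Ordinary undiscounted Monte Carlo has no such difficulty. Suppose rewards lie in $[0,1]$, the horizon is $\ell$, and all visit probabilities are at least $\rho$. Each switch that gains more than $\varepsilon$ raises $J$ by more than $\rho\varepsilon$. At most $\ell/(\rho\varepsilon)$ such switches reach a deterministic $\varepsilon$-equilibrium.

## From Undiscounted to Average Rewards

Pendrith and McGarity suggested that average reward is the right criterion for continuing non-Markov tasks, and that transient-sensitive refinements might not carry over. We now locate the exact point at which they fail.

Consider a process with finitely many hidden states, each carrying an observation, that runs forever. Policies in this section are deterministic. As in their Lemma 2, a player commits to one action for all its visits and judges it by the law of the reward stream from its first visit. A *criterion* is any relation $\succ$ between such laws. A policy is an equilibrium if no visited player can obtain a better law by switching.

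Let $\Lambda_k$ be the law that gives, with equal probability, either all zeros or $k$ zeros followed by ones forever. Call a criterion *transient-sensitive* if $\Lambda_k\succ\Lambda_{k+1}$ for all $k$. This asks only that one extra reward be preferred when everything else is unchanged.

The *$n$-discount criterion* (Veinott 1969) expands expected discounted reward in powers of $1-\gamma$ and compares the coefficients of orders $-1,\ldots,n$ lexicographically. The cases $n=-1,0,\infty$ are average reward, bias and Blackwell optimality. A process is *unichain* if every policy induces a single recurrent class of hidden states.

**Theorem 4** *There is one two-player process that has no deterministic equilibrium under any transient-sensitive criterion. The $n$-discount criterion guarantees a deterministic equilibrium in all finite-state processes exactly when $n=-1$, and in all unichain processes exactly when $n\le0$. In those cases every best deterministic policy is an equilibrium.*

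**Proof** Start at player $s$. A hidden fair coin sends the process to player $t$ in one step on heads and three steps on tails, with zero rewards on the way. The stream from $t$ is given in Table 2.

| Actions at $s$ and $t$ | Heads | Tails | Law at $t$ | Law at $s$ |
|---|---|---|---|---|
| equal | $0,1,1,\ldots$ | $0,0,0,\ldots$ | $\Lambda_1$ | $\Lambda_2$ |
| different | $0,0,0,\ldots$ | $1,1,1,\ldots$ | $\Lambda_0$ | $\Lambda_3$ |

Table 2: Reward streams from $t$, and the laws seen by the two players.

Under a transient-sensitive criterion, $t$ switches when the actions are equal and $s$ switches when they differ. This proves the first claim. The discounted values of $\Lambda_k$ and $\Lambda_{k+1}$ differ by $\gamma^k/2$, so every $n\ge0$ is transient-sensitive.

Now replace each infinite run of ones by a single 1, and let all paths end in one absorbing state with zero reward. The process is unichain, and the differences become $\gamma^k(1-\gamma)/2$. The conflict persists for every $n\ge1$.

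For the positive cases, let $\pi'$ differ from $\pi$ only at a visited observation $s$. Let $T$ be the time of the first visit and $X$ the hidden state then. Their joint distribution is the same under both policies. Let $d_\gamma(x)$ be the difference between the two discounted values from hidden state $x$. The overall change in value and the change seen by $s$ are, respectively,

$$E[\gamma^Td_\gamma(X);\,T<\infty]\qquad\text{and}\qquad E[d_\gamma(X)\mid T<\infty].$$

Each $(1-\gamma)d_\gamma(x)$ converges as $\gamma\to1$. So the coefficients of order $-1$ agree up to the positive factor $\Pr(T<\infty)$.

In a unichain process, that limit is the same for every $x$. If it is zero, each $d_\gamma(x)$ itself converges, and the coefficients of order 0 agree up to the same factor. In both cases an improvement for a player is an improvement overall, so a best deterministic policy is an equilibrium. □

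## Conclusions

Pendrith and McGarity inferred from a few examples that direct RL needs undiscounted actual returns. For value-based rules that look beyond the immediate outcome, this holds in full, even if we ask only that some deterministic policy be an equilibrium. With a general critic, exactly one further freedom appears: the method may pay itself for accurate forecasts of immediate outcomes.

Within this class, no nonlinear target, risk adjustment or enlarged critic lets estimates safely replace the rest of the trajectory. A method that discounts or bootstraps must restrict the environment, use information that our players lack, or give up the guarantee of a deterministic equilibrium.

## References

Bowling, M.; Martin, J.; Abel, D.; and Dabney, W. 2023. Settling the reward hypothesis. In *Proc. ICML*.

Chen, H.-L.; Roughgarden, T.; and Valiant, G. 2010. Designing network protocols for good equilibria. *SIAM Journal on Computing* 39.

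de Farias, D., and Van Roy, B. 2000. On the existence of fixed points for approximate value iteration and temporal-difference learning. *Journal of Optimization Theory and Applications* 105.

Deligkas, A.; Fearnley, J.; Hollender, A.; and Melissourgos, T. 2022. Pure-Circuit: Strong inapproximability for PPAD. In *Proc. FOCS*. arXiv:2209.15149.

Eberhard, O.; Vernade, C.; and Muehlebach, M. 2026. Commit to the bit: Reactive reinforcement learning done right. In *Proc. ICML*. arXiv:2605.28276.

Gneiting, T., and Raftery, A. 2007. Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association* 102.

Gopalakrishnan, R.; Marden, J.; and Wierman, A. 2014. Potential games are necessary to ensure pure Nash equilibria in cost sharing games. *Mathematics of Operations Research* 39.

Jaakkola, T.; Singh, S.; and Jordan, M. 1995. Reinforcement learning algorithm for partially observable Markov decision problems. In *Advances in Neural Information Processing Systems 7*.

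Koopmans, T. 1960. Stationary ordinal utility and impatience. *Econometrica* 28.

Mihatsch, O., and Neuneier, R. 2002. Risk-sensitive reinforcement learning. *Machine Learning* 49.

Nota, C., and Thomas, P. 2020. Is the policy gradient a gradient? In *Proc. AAMAS*.

Pendrith, M., and McGarity, M. 1997. An analysis of non-Markov automata games: Implications for reinforcement learning. The University of New South Wales.

Perkins, T., and Pendrith, M. 2002. On the existence of fixed points for Q-learning and Sarsa in partially observable domains. In *Proc. ICML*.

Piccione, M., and Rubinstein, A. 1997. On the interpretation of decision problems with imperfect recall. *Games and Economic Behavior* 20.

Pitis, S. 2019. Rethinking the discount factor in reinforcement learning: A decision theoretic approach. In *Proc. AAAI*.

Satpathy, A. 2026. Coarse learning in Markov decision problems. arXiv:2612.17088.

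Savage, L. 1971. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association* 66.

Singh, S.; Jaakkola, T.; and Jordan, M. 1994. Learning without state-estimation in partially observable Markovian decision processes. In *Proc. ICML*.

Veinott, A. 1969. Discrete dynamic programming with sensitive discount optimality criteria. *Annals of Mathematical Statistics* 40.

Wheeler, R., and Narendra, K. 1986. Decentralized learning in finite Markov chains. *IEEE Transactions on Automatic Control* 31.

Witten, I. 1977. An adaptive optimal controller for discrete-time Markov environments. *Information and Control* 34.

Zhang, S.; Liu, B.; and Whiteson, S. 2021. Mean-variance policy iteration for risk-averse reinforcement learning. In *Proc. AAAI*.
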